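# An Instability in Variational Inference Beyond Naive Mean Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghorbani, Javadi and Montanari showed that naive mean field can report a decomposition of a corpus into topics when the data carry no information about it. Standard refinements of the method integrate out the topics, keep the dependence within large blocks of variables, or change the divergence.

We show that these refinements do not remove the instability. In the two-topic model, with the topics integrated out exactly, it suffices to treat one group of $\varepsilon n$ documents as independent of the others, even if the group is chosen from the data. Every nearly optimal approximation then reports spurious structure, in a window of relative width at least $\sqrt\varepsilon/3$ below the information-theoretic threshold. The same holds for Rényi divergences of order $\alpha\in(0,1)$, with $\varepsilon=\alpha$. For $\mathbb Z_2$-synchronization we find the exact thresholds, and show that importance weighting remains unstable with $e^{\rho n}$ samples for every $\rho\in(0,1/4)$. The common cause is that each refinement recovers only a fraction of the TAP correction.

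## 1 Introduction

In the topic model studied in [GJM18], a corpus of $n$ documents is a matrix
$$X=\frac{\sqrt\beta}{d}\,WH^{\mathsf T}+Z\in\mathbb R^{n\times d}.\tag{1.1}$$
The rows of $W\in\mathbb R^{n\times k}$ are i.i.d. ${\rm Dir}(\nu;k)$, the entries of $H\in\mathbb R^{d\times k}$ are i.i.d. $\mathsf N(0,1)$, and those of $Z$ are i.i.d. $\mathsf N(0,1/d)$. The ratio $\delta=n/d$ is fixed as $n\to\infty$.

That paper proves that the uninformative stationary point of naive mean field becomes a saddle at an explicit value of $\beta$. For $k=2$ and $\nu=\delta=1$ this value is about $2.2$, while estimation becomes possible only at $\beta=6$. It also proves that the Thouless–Anderson–Palmer (TAP) free energy is locally stable up to $\beta_{\rm spect}=k(k\nu+1)/\sqrt\delta$.

The TAP free energy is a formula tailored to the model. We ask how much of the gap can be closed by the general-purpose refinements of variational inference.

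We take $k=2$ and write row $a$ of $W$ as $(\frac{1+\sigma_a}2,\frac{1-\sigma_a}2)$. We integrate out $H$ exactly, as in collapsed variational Bayes [TNW07], and denote by $p_X$ the posterior of $\sigma\in[-1,1]^n$. We consider three ways to approximate it, with no limit on computation.

- *Block mean field* [SJ96] minimizes ${\rm KL}(q\|p_X)$ over $q=\bigotimes_{B\in\mathcal B}q_B$. Here $\mathcal B$ is a partition of $[n]$, and the factors $q_B$ are arbitrary.
- *Rényi mean field* [LT16] minimizes $D_\alpha(q\|p_X)=\frac1{\alpha-1}\log\int q^\alpha p_X^{1-\alpha}$ over product measures, for $\alpha\in(0,1)$.
- *Importance weighting* [BGS16] minimizes $-\mathbb E\log\frac1N\sum_{j\le N}p_X(\sigma^j)/q(\sigma^j)$ over product measures, where the $\sigma^j$ are i.i.d. from $q$.

Our findings are as follows.

**One independence assumption causes the instability.** If no block has more than $\theta n$ elements, with $\theta<1$, block mean field reports spurious structure strictly below the information-theoretic threshold. This holds for all $\nu$ and $\delta$, for all partitions simultaneously, and for all nearly optimal $q$.

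**Changing the divergence only moves the threshold.** Rényi mean field behaves in the same way, with $\theta=1-\alpha$. In $\mathbb Z_2$-synchronization the threshold is exactly $1/(1+\sqrt{1-\theta})$, both for equal blocks and for Rényi divergences.

**These methods compute a fraction of the TAP correction.** They are governed by a TAP free energy whose Onsager term is only partly present.

Section 2 treats $\mathbb Z_2$-synchronization and Section 3 treats topic models. Section 4 presents the free energy behind both. Proofs are in the appendices.

### 1.1 Related literature

After [GJM18], Fan, Mei and Montanari [FMM21] proved that naive mean field also misses the posterior mean in $\mathbb Z_2$-synchronization at large signal strength. Their paper and [CFM23] justify the TAP free energy above the information-theoretic threshold. These results concern the endpoints $\theta=0$ and $\theta=1$ of our scale.

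For richer families, [JKM18] bounds the free energy error from below on worst-case Ising models. The paper [ZMS25] gives tight KL bounds for collapsed mean field in discrete topic models, and shows that grouping variables in pairs helps in mixed membership blockmodels. In [DBSD22], importance weighting is shown to gain little in high dimension unless the sample size is very large. We are not aware of earlier instability thresholds for blocks of linear size, Rényi divergences or importance weighting in low-rank models.

Interpolating between naive mean field and TAP is an old idea. Equations with a rescaled Onsager term appear in the physics literature [TN90]. Related interpolations come from $\alpha$-projections [AIS01, TA06] and fractional belief propagation [WH02], and Minka [Min05] discusses how symmetry breaking depends on $\alpha$. The penalized functional in Theorem 3(a) is the objective of [WB24].

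Our proofs borrow several ideas. The main one is due to Subag [Sub18] and Chen, Panchenko and Subag [CPS18]: imposing small overlaps makes a free energy concentrate well enough for a union bound over all centers. We use a variant that also covers all partitions, continuous spins and Wishart couplings. We further use Eldan's decomposition of measures [Eld18] in the form of [EM22], the conditional second moment method as in [PWBM18], and Gaussian comparison for the TAP free energy as in [CFM23]. The link between the number of importance samples and relative entropy is that of [CD18].

### 1.2 Notations

All approximations $q$ have a density with respect to the prior. For a law $\mu$ on $[-1,1]^n$, we write $m(\mu)$ for its mean, $\bar\mu$ for the product of its marginals, and ${\rm TC}(\mu)={\rm KL}(\mu\|\bar\mu)$. We set $v_B(\mu)=n^{-1}\sum_{a\in B}{\rm Var}_\mu(\sigma_a)$ and $v=v_{[n]}$. A variable $\xi$ is $s$-sub-Gaussian if $\mathbb Ee^{u(\xi-\mathbb E\xi)}\le e^{su^2/2}$ for all $u$. Constants $c,C>0$ never depend on $n$ or on the partition, and w.h.p. means with probability tending to one.

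We measure the structure reported by $q$ through
$$\mathsf V(q)=\frac1n\big\|\mathbb E_q\,\sigma\sigma^{\mathsf T}\big\|_F ,$$
which is unchanged when the two topics are swapped. For a product measure, $0\le \mathsf V(q)-\|m(q)\|^2/n\le n^{-1/2}$.

A method with objective $J$ is **unstable** if, for some $c>0$, w.h.p. every $q$ with $J(q)\le\inf J+cn$ has $\mathsf V(q)\ge c$. It is **stable** if, for each $\epsilon>0$, there is $c>0$ such that w.h.p. every such $q$ has $\mathsf V(q)\le\epsilon$. For a class of partitions, we require these events to hold for all its members at once. The partition may therefore depend on $X$, or be optimized jointly with $q$.

## 2 A simple example: $\mathbb Z_2$-synchronization

Let $\sigma$ be uniform on $\{\pm1\}^n$ and $X=\frac\lambda n\sigma\sigma^{\mathsf T}+Z$, where $Z$ is a GOE matrix with off-diagonal variance $1/n$. For $\lambda<1$ the posterior satisfies $\mathsf V(p_X)\to0$ (see Proposition 3.1). Naive mean field is nevertheless biased for $\lambda>1/2$ [GJM18]. Define
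$$\lambda_\theta=\frac1{1+\sqrt{1-\theta}},$$
the smaller root of $1-2\lambda+\theta\lambda^2$.

**Theorem 1.** *Let $\lambda\in(0,1)$.*

*(a) If $\theta\in(0,1)$ and $\lambda>\lambda_\theta$, block mean field is unstable for the partitions with blocks of size at most $\theta n$. If $K\ge2$ and $\lambda<\lambda_{1/K}$, it is stable for the partitions into $K$ equal blocks.*

*(b) Rényi mean field is unstable if $\lambda>1/(1+\sqrt\alpha)$, and stable if $\lambda<1/(1+\sqrt\alpha)$.*

*(c) Let $N=\lceil e^{\rho n}\rceil$ with $\rho\in(0,1/4)$. Importance weighting is unstable if $\lambda>1/(2-2\sqrt\rho)$, and stable if $2\sqrt\rho<\lambda<1/(2-2\sqrt\rho)$.*

For example, treating two halves of the system exactly moves the threshold only from $0.5$ to $2-\sqrt2\approx0.586$.

## 3 Instability of refined variational inference for topic models

### 3.1 Information-theoretic limit

The prior $\pi$ of $\sigma_a$ has density proportional to $(1-\sigma^2)^{\nu-1}$ on $[-1,1]$, and variance $s_0=1/(2\nu+1)$. Set
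$$\gamma=\beta\delta/2,\qquad\lambda=\gamma/\sqrt\delta,\qquad\text{so that}\quad\lambda s_0=\beta/\beta_{\rm spect}.$$
In $\mathbb Z_2$-synchronization, $\pi$ is uniform on $\{\pm1\}$ and $s_0=1$. In both models, let $\mathbb P_0$ be the law of $X$ when $\sigma$ is replaced by $0$.

**Proposition 3.1.** *In both models, if $\lambda s_0<1$, then the law of $X$ is contiguous to $\mathbb P_0$, and $\mathbb E\,\mathsf V(p_X)\to0$.*

Instability in this regime therefore means incorrect inference. Suppose $\mathsf V(q)\ge c$, and let $M=\mathbb E_q\sigma\sigma^{\mathsf T}$. The set $\{\sigma:\langle\sigma,M\sigma\rangle\ge c^2n^2/2\}$ has $q$-probability at least $c^2/2$. It contains the true $\sigma$ with vanishing probability, because the truth satisfies $\mathbb E\langle\sigma,M\sigma\rangle\le n^2\,\mathbb E\mathsf V(p_X)$.

### 3.2 The uninformative point

Let $\pi_{\tau,h}({\rm d}\sigma)\propto e^{h\sigma-\tau\sigma^2/2}\pi({\rm d}\sigma)$. Write $\pi_\tau=\pi_{\tau,0}$, and let $s(\tau)$ be its variance. For equal blocks and for Rényi divergences, the best uninformative marginals turn out to be $\pi_\tau$, with $\tau$ as follows.

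**Lemma 3.2.** *For $\theta\in[0,1)$ and $\beta<\beta_{\rm spect}$, there is a unique $\tau\in[0,1/s_0)$ such that*
$$\tau s(\tau)=\frac{(1-\theta)x^2}{\delta(1-\theta x)},\qquad x=\frac{\gamma s(\tau)}{1+\gamma s(\tau)}.\tag{3.1}$$
*Define*
$$L(\beta,\theta)=\frac x\delta\Big[(1+\sqrt\delta)^2-\frac1{1-\theta x}\Big].$$
*If $L(\beta,\theta)>1$, then $L(\cdot,\theta)>1$ on all of $[\beta,\beta_{\rm spect})$.*

### 3.3 Instability

**Theorem 2.** *Let $k=2$, $\nu,\delta>0$ and $\beta<\beta_{\rm spect}$.*

*(a) Let $\theta\in(0,1)$ and suppose that*
$$\frac\beta{\beta_{\rm spect}}>\frac{1+\sqrt{1-\theta}}{1+2\sqrt{1-\theta}}.\tag{3.2}$$
*Then block mean field is unstable for the partitions with blocks of size at most $\theta n$. So is Rényi mean field of order $\alpha=1-\theta$.*

*(b) The condition $L(\beta,\theta)>1$ suffices for instability in three cases: $K\ge2$ equal blocks ($\theta=1/K$), singleton blocks ($\theta=0$), and Rényi mean field ($\theta=1-\alpha$).*

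By part (a), collapsed variational Bayes, which uses singleton blocks, is unstable on $(\frac23\beta_{\rm spect},\beta_{\rm spect})$. Separating one percent of the documents from the rest gives instability on $(\frac{11}{12}\beta_{\rm spect},\beta_{\rm spect})$. Proposition 4.2 shows that $L=1$ is the exact boundary of local stability.

### 3.4 Numerical values

Take $\nu=\delta=1$, so that $\beta_{\rm spect}=6$. Solving (3.1) together with $L=1$ gives the following values.

| Method | $\theta$ | Instability threshold |
|---|---|---|
| Naive mean field, from [GJM18] | – | 2.2 |
| Collapsed variational Bayes | 0 | 3.14 |
| Two equal blocks, or $\alpha=1/2$ | 0.5 | 3.48 |
| $\alpha=0.1$ | 0.9 | 4.33 |
| $\alpha=0.01$ | 0.99 | 5.29 |

## 4 A fraction of the TAP correction

From now on $\lambda s_0<1$, and we fix $\bar s\in(s_0,1/\lambda)$.

### 4.1 A common form for the two models

For $k=2$, model (1.1) reads $X=\frac{\sqrt{\beta/2}}d(\mathbf 1h_+^{\mathsf T}+\sigma h_-^{\mathsf T})+Z$, with $h_\pm$ independent standard Gaussian vectors. Let $T=(I+\frac\gamma n\mathbf 1\mathbf 1^{\mathsf T})^{-1/2}$. Then
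$$Y=TX=\frac{\sqrt{\beta/2}}d\,T\sigma h_-^{\mathsf T}+G,$$
where $G$ has i.i.d. $\mathsf N(0,1/d)$ entries and is independent of $(\sigma,h_-)$. In both models, the log-likelihood ratio with respect to $\mathbb P_0$ is therefore
$$\mathcal H(\sigma)=\frac{b(S)}2\langle T\sigma,AT\sigma\rangle-nf(S),\qquad S=\frac{\|T\sigma\|^2}n,$$
with the entries of the following table, and with $T=I$ in the first row.

| | $A$ | $b(S)$ | $f(S)$ | $\omega(x)$ | $E_+$ |
|---|---|---|---|---|---|
| $\mathbb Z_2$ | $X$ | $\lambda$ | $\lambda^2/4$ | $x^2/4$ | $2$ |
| Topics | $YY^{\mathsf T}$ | $\frac{\gamma}{\delta(1+\gamma S)}$ | $\frac{\log(1+\gamma S)}{2\delta}$ | $-\frac{\log(1-\delta x)}{2\delta}$ | $(1+\sqrt\delta)^2$ |

Under $\mathbb P_0$, the top eigenvalue and the norm of $A$ tend to $E_+$, and
$$\mathbb E_0\,e^{\frac t2\langle\xi,A\xi\rangle}=e^{n\omega(t\|\xi\|^2/n)}.\tag{4.1}$$

Up to an additive constant, block mean field minimizes
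$$J(q)=\mathcal G(q):={\rm KL}(q\|\pi^{\otimes n})-\mathbb E_q\mathcal H.$$
In this case we set $\kappa=1$. For Rényi mean field we set $\kappa=1-\alpha$ and $\mathcal B=\{[n]\}$. With $w=e^{\mathcal H}/({\rm d}q/{\rm d}\pi^{\otimes n})$, the Gibbs variational principle writes its objective, up to the same constant, as
$$J(q)=-\kappa^{-1}\log\mathbb E_qw^\kappa=\min_\mu\big\{\mathcal G(\mu)+(\kappa^{-1}-1){\rm KL}(\mu\|q)\big\}.\tag{4.2}$$

### 4.2 The effective free energy

For a product measure $p$ with mean $m$, let $S=\|Tm\|^2/n+v(p)$ and
$$\mathcal F(p)=\sum_a{\rm KL}(p_a\|\pi)-\frac{b(S)}2\langle Tm,ATm\rangle+nf(S)-\frac n\kappa\sum_{B\in\mathcal B}\omega\big(\kappa\, b(S)\,v_B\big).\tag{4.3}$$
The last term is the partial Onsager correction. For Rényi mean field in $\mathbb Z_2$-synchronization, it is exactly $1-\alpha$ times the TAP term $-\frac{n\lambda^2}4(1-\|m\|^2/n)^2$.

Call $p$ *regular* if $p_a=\pi_{\tau_a,h_a}$, where $\tau_a\in[0,1/s_0]$ is constant on blocks and $|h_a|\le(\bar s-s_0)/2$. Let $\Delta(\mu)$ be the Frobenius norm of the covariance of $(\sigma_a,\sigma_a^2)_{a\le n}\in\mathbb R^{2n}$ under $\mu$.

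**Theorem 3.** *For each $\eta>0$ there is $C_\eta$ such that the following hold w.h.p., simultaneously for all partitions in the block case.*

*(a) Every $\mu$ that factorizes over $\mathcal B$ satisfies*
$$\mathcal G(\mu)+(\kappa^{-1}-1){\rm TC}(\mu)\ge\mathcal F(\bar\mu)-\eta n-C_\eta\Delta(\mu).$$

*(b) Every regular $p$ satisfies $\inf J\le\mathcal F(p)+\eta n$.*

### 4.3 Stability of the uninformative point

Let $\mathcal F_*$ be the minimum of $\mathcal F$ over product measures with mean zero.

**Corollary 4.1.** *(i) Suppose that w.h.p. each partition under consideration admits a regular $p$ with $\mathcal F(p)\le\mathcal F_*-cn$. Then the method is unstable.*

*(ii) In $\mathbb Z_2$-synchronization, suppose that $\mathcal F(p)\ge\mathcal F_*+c\|m(p)\|^2-o_P(n)$, uniformly in $p$ and the partition. Then the method is stable, and $\inf J=\mathcal F_*+o_P(n)$.*

**Proposition 4.2.** *In the topic model, consider $K\ge2$ equal blocks or Rényi mean field, and suppose $L(\beta,\theta)<1$. Then there is $\epsilon>0$ such that w.h.p. $\mathcal F(p)\ge\mathcal F_*+\epsilon\|m(p)\|^2$ whenever $\|m(p)\|^2\le\epsilon n$.*

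## 5 Discussion

An approximation pays for the correlations it omits. It can reduce this cost by polarizing in a direction selected by the noise, since polarized variables fluctuate less. Near the spectral threshold such a polarization is almost free. This is why omitting a fraction $\varepsilon$ of the Onsager term opens a window of the larger order $\sqrt\varepsilon$.

Our results have three limits. They concern $k=2$, where the prior is sub-Gaussian with its own variance as constant. For larger $k$ the information-theoretic threshold, characterized in [Mio17], need not be the spectral one. Our converse for topic models is local, so we do not exclude that a distant minimizer takes over while $L<1$. Finally, we analyzed importance weighting only for $\mathbb Z_2$-synchronization.

## Appendix A. Information-theoretic limits

### A.1 The tilted prior

For $\tau=h=0$, the sub-Gaussian bound below is known [MA17].

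**Lemma A.1.** *In the topic model, let $\tau\le1/s_0$. Then $\pi_{\tau,h}$ is $(s(\tau)+2|h|)$-sub-Gaussian, and $-s(\tau)^2\le s'(\tau)<0$. Consequently $1/s(\tau)-\tau$ is nonincreasing on this range. On $[0,1/s_0]$, the function $\tau s(\tau)$ is increasing and less than $1$.*

*Proof.* Let $M_j=\mathbb E_{\pi_\tau}\sigma^{2j}$ and $r_j=M_{j+1}/M_j$. The ratios $r_j$ are at most $1$, and nondecreasing by Cauchy–Schwarz. Integrating the derivative of $\sigma^{2j+1}(1-\sigma^2)^\nu e^{-\tau\sigma^2/2}$ over $[-1,1]$ gives
$$r_j=\frac{2j+1}{u_j},\qquad u_j=2j+1+2\nu+\tau(1-r_{j+1}).$$

We claim that $u_{j+1}-u_j=2-\tau(r_{j+2}-r_{j+1})$ is nonnegative. This is clear for $\tau\le0$. For $0<\tau\le2\nu+1$ it holds for large $j$, because $r_j$ converges. If it holds at $j+1$, then $r_{j+2}-r_{j+1}\le2/u_{j+1}\le2/\tau$, so it holds at $j$.

Hence $r_j\le(2j+1)s(\tau)$ and $M_j\le(2j-1)!!\,s(\tau)^j$. It follows that $s'=-{\rm Var}(\sigma^2)/2\ge-s^2$, and that $\phi(u)=\log\mathbb E_{\pi_\tau}e^{u\sigma}\le s(\tau)u^2/2$. Since $|\phi'''|\le2$, Taylor's formula gives $\phi(h+u)-\phi(h)-u\phi'(h)\le\phi(u)+|h|u^2$. The last assertions follow by differentiation. ∎

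In both models, regular measures therefore have $\bar s$-sub-Gaussian marginals. For $\mathbb Z_2$ this is Hoeffding's lemma.

### A.2 Proof of Proposition 3.1

Fix $r\in[0,\lambda]$. For $u\in\mathbb R^n$, let $\Lambda_u$ be the likelihood ratio of $Z+\frac rnuu^{\mathsf T}$ with respect to $Z$. In the topic model, let it be that of $G+\frac{(r/\sqrt\delta)^{1/2}}duh_-^{\mathsf T}$ with respect to $G$. For $r=\lambda$ we have $\Lambda_{T\sigma}=e^{\mathcal H(\sigma)}$.

Let $\tilde\Lambda_u\le\Lambda_u$ be the contribution of $\{\|h_-\|^2\le d+d^{3/4}\}$, with $\tilde\Lambda=\Lambda$ for $\mathbb Z_2$. Gaussian integration, dropping the restriction on one of the two copies of $h_-$, gives
$$\mathbb E_0\tilde\Lambda_u=1-o(1),\qquad\mathbb E_0\tilde\Lambda_u\tilde\Lambda_{u'}\le\exp\Big\{(1+o(1))\frac{r^2\langle u,u'\rangle^2}{2n}\Big\}.\tag{A.1}$$

Let $p$ be a product measure on $[-1,1]^n$ with $\bar s$-sub-Gaussian marginals, and let $\xi,\xi'$ be independent copies of $\sigma-m(p)$. The set
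$$\Omega=\big\{\xi:\ \big|\|\xi\|^2-nv(p)\big|\le n^{3/4}\big\}$$
has probability $1-o(1)$.

Let $T'\in\{I,T\}$. Given $\xi\in\Omega$, the variable $\langle T'\xi,T'\xi'\rangle$ is centered and $(\bar s^2+o(1))n$-sub-Gaussian. Since $r\bar s<1$, the exponential in (A.1), restricted to $\xi\in\Omega$, has a bounded moment of order $1+c$. The inequalities of Hölder and Hoeffding then give, for all $\epsilon\ge0$ and uniformly in $p$ and $r$,
$$\mathbb E_0\mathbb E_{\xi,\xi'}\big[\tilde\Lambda_{T'\xi}\tilde\Lambda_{T'\xi'};\ \xi,\xi'\in\Omega,\ |\langle\xi,\xi'\rangle|\ge\epsilon n\big]\le Ce^{-\epsilon^2n/C}.\tag{A.2}$$

Take $p=\pi^{\otimes n}$, $r=\lambda$ and $T'=T$. The case $\epsilon=0$ and Cauchy–Schwarz give $\mathbb P(\mathcal E)\le C\,\mathbb P_0(\mathcal E)^{1/2}+o(1)$ for every event $\mathcal E$. This proves contiguity.

Next draw two posterior samples of $(\sigma,h_-)$. Each has the prior as its marginal law, so both satisfy the truncations w.h.p. The likelihood ratio ${\rm d}\mathbb P/{\rm d}\mathbb P_0$ is below $1/n$ with $\mathbb P$-probability at most $1/n$. By (A.2),
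$$\mathbb P\big(|\langle\sigma,\sigma'\rangle|\ge\epsilon n\big)\le Cne^{-\epsilon^2n/C}+o(1).$$
Thus $\mathbb E\mathsf V(p_X)^2=\mathbb E\langle\sigma,\sigma'\rangle^2/n^2\to0$. ∎

By contiguity, we work under $\mathbb P_0$ in the remaining appendices. We also restrict to the event $\mathcal A=\{\|A\|_{\rm op}\le E_++1\}$, which holds w.h.p.

## Appendix B. The effective free energy

### B.1 Uniform bounds on the Onsager term

**Lemma B.1.** *Let $\Phi(A)=\sup_i\{\langle A,M_i\rangle-g_i\}$ for a deterministic family with $\|M_i\|_F\le\epsilon n$ and $g_i\ge0$. Suppose $\mathbb P_0(\Phi\le z)\ge c$. Then, for $n\ge n_0(c,\eta,\epsilon)$,*
$$\mathbb P_0(\mathcal A,\ \Phi>z+\eta n)\le2e^{-\eta^2n/(C\epsilon^2)}.$$
*The same holds for the lower tail if $\mathbb P_0(\Phi\ge z)\ge c$.*

*Proof.* On $\mathcal A$, the map from the standardized Gaussian entries to $A$ is $Cn^{-1/2}$-Lipschitz in Frobenius norm. So $\Phi$ is $C\epsilon\sqrt n$-Lipschitz there. Extend it to the whole space with the same constant, and apply Gaussian concentration. ∎

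**Lemma B.2.** *For each $\eta>0$ there is $\epsilon>0$ such that w.h.p. the following holds. For all $\mu$ on $[-1,1]^n$ with $\Delta(\mu)\le\epsilon n$, and all $t\in[0,b(v)]$ with $v=v(\mu)$,*
$$\tfrac t2\langle A,{\rm Cov}(\mu)\rangle\le{\rm TC}(\mu)+n\omega(tv)+\eta n.$$

*Proof.* Let $1/\zeta$ be a large integer, $\epsilon=\zeta^3$ and $\xi=\sigma-m(\mu)$. The function $\|\xi\|^2$ is affine in $(\sigma_a,\sigma_a^2)_a$, with coefficients of squared norm at most $5n$. Hence
$${\rm Var}_\mu\|\xi\|^2\le5n\Delta(\mu).\tag{B.1}$$

Round each $\xi_a$ to the nearest point $\hat\xi_a$ of $\Gamma=\zeta\mathbb Z\cap[-2,2]$, and let $\hat\mu$ be the law of $\hat\xi$. Choose multiples $v'\in[v+3\zeta,v+4\zeta]$ and $t'\in(t-\zeta,t]$ of $\zeta$. By (B.1), $\|\hat\xi\|^2\le nv'$ except with probability $5\zeta$. Therefore
$$M(\hat\mu)=\mathbb E\big[\hat\xi\hat\xi^{\mathsf T};\ \|\hat\xi\|^2\le nv'\big]$$
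is within $C\zeta n$ of ${\rm Cov}(\mu)$ in nuclear norm. In particular $\|M(\hat\mu)\|_F\le C\zeta n$.

Let $P$ be the product law on $\Gamma^n$ with $P_a(z)\propto\lceil\zeta^{-2}\hat\mu_a(z)\rceil$. Then $\hat\mu_a\le(1+5\zeta)P_a$, so data processing gives ${\rm KL}(\hat\mu\|P)\le{\rm TC}(\mu)+5\zeta n$. As $\mu$ and $t$ vary, at most $\exp(Cn\zeta^{-1}\log\zeta^{-1})$ triples $(P,t',v')$ occur.

For each triple, define
$$\Phi(A)=\sup\big\{\tfrac{t'}2\langle A,M(\hat\mu)\rangle-{\rm KL}(\hat\mu\|P):\ \hat\mu\ll P,\ \|M(\hat\mu)\|_F\le C\zeta n\big\}.$$
The Gibbs principle and (4.1) give $\mathbb E_0e^\Phi\le e^{n\omega(t'v')}$. Also $\omega(t'v')\le\omega(tv)+C\zeta$; in the topic model this uses $\delta tv\le\gamma/(1+\gamma)$.

By Markov's inequality and Lemma B.1, $\Phi\le n\omega(t'v')+\eta n/2$ on $\mathcal A$, except with probability $2e^{-\eta^2n/(C\zeta^2)}$. For small $\zeta$ this survives a union bound over the triples. The remaining errors are $O(\zeta n)$. ∎

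**Lemma B.3.** *Fix $\eta,\epsilon>0$ and a finite set $\mathcal D$ of $\bar s$-sub-Gaussian laws on $[-1,1]$. W.h.p. the following holds for every product $p$ with marginals in $\mathcal D$ and every $t\in[0,b(v)]$, where $v=v(p)$. With $x=tv$ and $\xi=\sigma-m(p)$, there is a law $\mu$ supported on $\{\xi\in\Omega\}$ such that*
$$\|\mathbb E_\mu\xi\xi^{\mathsf T}\|_F\le\epsilon n,\qquad\log\frac{{\rm d}\mu}{{\rm d}p}\le n[x\omega'(x)-\omega(x)+\eta],\qquad\tfrac12\mathbb E_\mu\langle\xi,A\xi\rangle\ge n[v\omega'(x)-\eta].$$

*Proof.* We may decrease $\epsilon$. Fix $(p,t)$, and use the notation of Appendix A.2 with $r=t\sqrt{2\omega''(x)}$ and $T'=I$. The condition $t\le b(v)$ gives $r\le\lambda$. For $\xi\in\Omega$, direct computation gives
$$\log\Lambda_\xi=\tfrac t2\langle\xi,A\xi\rangle-n\omega(x)+O(n^{3/4})\quad\text{on }\mathcal A.$$
Under the law with density $\Lambda_\xi$, the variable $\frac12\langle\xi,A\xi\rangle$ is Gaussian or a scaled $\chi^2_d$. Its mean is $nv\omega'(x)+O(n^{3/4})$, and its variance is $O(n)$. Set
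$$\hat\Lambda_\xi=\tilde\Lambda_\xi\,\mathbf 1\big\{\xi\in\Omega,\ |\tfrac12\langle\xi,A\xi\rangle-nv\omega'(x)|\le n^{4/5}\big\},\qquad\hat Z=\mathbb E_p\hat\Lambda_\xi.$$

Then $\mathbb E_0\hat Z=1-o(1)$, and $\mathbb E_0\hat Z^2\le C$ by (A.2). By Paley–Zygmund, $\hat Z\ge1/2$ with probability at least $2c$. By (A.2) and Markov's inequality, w.h.p. the pairs with $|\langle\xi,\xi'\rangle|\ge\epsilon n/2$ contribute at most $1/n$ to $\hat Z^2$.

Note that $\|\mathbb E_\mu\xi\xi^{\mathsf T}\|_F^2=\mathbb E_{\mu\otimes\mu}\langle\xi,\xi'\rangle^2$. So, with probability at least $c$, the law $\mu=\hat\Lambda p/\hat Z$ has all three properties with $o(1)$ in place of $\eta$. These estimates are uniform in $(p,t)$.

The laws supported on $\{\xi\in\Omega\}$ that have the first two properties, with $\eta/2$ in place of $\eta$, form a deterministic set. Apply Lemma B.1 to the supremum of $\frac12\mathbb E_\mu\langle\xi,A\xi\rangle$ over this set. On $\mathcal A$ it exceeds $n[v\omega'(x)-\eta/2]$, except with probability $2e^{-\eta^2n/(C\epsilon^2)}$. For small $\epsilon$, a union bound covers the $|\mathcal D|^n$ choices of $p$ and all admissible $t\in n^{-1}\mathbb Z$. Other values of $t$ follow by rounding down. ∎

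### B.2 Proof of Theorem 3

We use two elementary estimates. First, let $m\in[-1,1]^n$ and $v\in[0,1]$. Suppose that $\xi=\sigma-m$ satisfies $\|\mathbb E_\mu\xi\xi^{\mathsf T}\|_{\rm op}\le\epsilon n$ and $\mathbb E_\mu|\|\xi\|^2-nv|\le3\sqrt\epsilon\, n$. Then $\mathbb E_\mu|\langle y,\xi\rangle|\le\sqrt{\epsilon n}\,\|y\|$ for every $y$. Also $\mathbb E_\mu\|T\xi-\xi\|^2\le\epsilon n$, since $I-T$ is a contraction of rank at most one. As $b$ and $f$ are Lipschitz, with $S=\|Tm\|^2/n+v$ we get
$$\mathbb E_\mu\mathcal H=\frac{b(S)}2\big[\langle Tm,ATm\rangle+\mathbb E_\mu\langle\xi,A\xi\rangle\big]-nf(S)+O(\sqrt\epsilon\,n).\tag{B.2}$$

Second, call a block *small* if $|B|\le\zeta n$, and *large* otherwise. Small blocks occur only when $\kappa=1$. The Gaussian tail bounds for extreme eigenvalues and singular values [DS01], with a union bound over subsets, show that w.h.p.
$$\max_{|B|\le\zeta n}\|A_{BB}-2\omega'(0)I\|_{\rm op}\le C\sqrt{\zeta\log(e/\zeta)}.$$
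Moreover $\omega(tv_B)=\omega'(0)tv_B+O(\zeta v_B)$ for a small block. We can thus fix $\zeta$ so that, for all $\mu$, $\mathcal B$ and $t\in[0,b(0)]$,
$$\sum_{B\text{ small}}\big|\tfrac t2\langle A_{BB},{\rm Cov}(\mu_B)\rangle-n\omega(tv_B)\big|\le\eta n.\tag{B.3}$$
There are at most $1/\zeta$ large blocks. We view a law on a block as a law on $[-1,1]^n$ by setting the other coordinates to zero. It suffices to prove the theorem with $C\eta$ in place of $\eta$.

*Part (a).* The left side equals
$$\sum_a{\rm KL}(\mu_a\|\pi)+\kappa^{-1}\sum_B{\rm TC}(\mu_B)-\mathbb E_\mu\mathcal H.$$
Suppose $\Delta(\mu)\le\epsilon n$ with $\epsilon$ small. By (B.1), estimate (B.2) applies. By independence, $\mathbb E_\mu\langle\xi,A\xi\rangle=\sum_B\langle A_{BB},{\rm Cov}(\mu_B)\rangle$. On each large block apply Lemma B.2, with $t=\kappa b(S)\le b(v_B)$ and accuracy $\kappa\eta\zeta$. On the small blocks use (B.3) and ${\rm TC}\ge0$. The result is at least $\mathcal F(\bar\mu)-C\eta n$.

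For arbitrary $\mu$, the left side is at least $\mathcal F(\bar\mu)-Cn$. This covers $\Delta(\mu)>\epsilon n$, with $C_\eta=C/\epsilon$.

*Part (b).* Round the parameters $(\tau_a,h_a)$ toward zero on a finite grid, fine enough that $\mathcal F(p)$ changes by at most $\eta n$. On each large block take $\mu_B$ from Lemma B.3, with $t=\kappa b(S)$ and accuracy $\kappa\eta\zeta$. Then
$$\kappa^{-1}{\rm KL}(\mu_B\|p_B)-\tfrac{b(S)}2\mathbb E_{\mu_B}\langle\xi_B,A\xi_B\rangle\le-\tfrac n\kappa\omega(\kappa b(S)v_B)+C\eta\zeta n.$$
On small blocks take $\mu_B=p_B$, and let $\mu=\bigotimes_B\mu_B$.

Estimate (B.2) applies with $C\epsilon/\zeta^2$ in place of $\epsilon$. The terms of $\mathbb E_\mu\langle\xi,A\xi\rangle$ between distinct blocks sum to $O(\|\mathbb E_\mu\xi\|^2)=O(\epsilon n/\zeta)$.

On a large block, $\log({\rm d}p_B/{\rm d}\pi^{\otimes B})$ is a constant plus $\langle y,\xi_B\rangle-\tau_B\|\xi_B\|^2/2$, with $\|y\|\le C\sqrt n$. Its expectations under $\mu_B$ and $p_B$ therefore differ by $O(\sqrt\epsilon\,n)$. For small $\epsilon$, these estimates and (B.3) give
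$$\mathcal G(\mu)+(\kappa^{-1}-1){\rm KL}(\mu\|p)\le\mathcal F(p)+C\eta n.$$
In the block case the left side is $J(\mu)$. In the Rényi case it is at least $J(p)$, by (4.2). ∎

### B.3 Proof of Corollary 4.1

Given $q$, let $\mu=q$ in the block case, and let $\mu$ be the minimizer in (4.2) in the Rényi case. Draw $\sigma\sim\mu$ and observe $y=\sqrt z\,(\sigma_a,\sigma_a^2)_a+g$, with $g$ standard Gaussian. The conditional law $\mu^y$ still factorizes over $\mathcal B$. Denote its mean by $m^y$.

The mutual information satisfies $I(\sigma;y)\le zn$. The minimum mean square error of this channel is at most $2n$, and its derivative in $z$ is $-\mathbb E\Delta(\mu^y)^2$ [Eld18, EM22]. So, for any $R>0$, some $z\le R/n$ satisfies
$$I(\sigma;y)\le R,\qquad\mathbb E\Delta(\mu^y)\le n\sqrt{2/R}.$$

We have $\mathbb E\,{\rm KL}(\mu^y\|\cdot)={\rm KL}(\mu\|\cdot)+I(\sigma;y)$. For a product measure $q$, we also have ${\rm KL}(\mu^y\|q)={\rm TC}(\mu^y)+{\rm KL}(\bar\mu^y\|q)$. With Pinsker's inequality, these give in both cases
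$$J(q)\ge\mathbb E\big[\mathcal G(\mu^y)+(\kappa^{-1}-1){\rm TC}(\mu^y)\big]+\frac{\kappa^{-1}-1}2\,\mathbb E\|m^y-m(q)\|^2-\frac R\kappa.$$
The bracket is at least $\inf J$. By Theorem 3(a), its expectation is also at least $\mathbb E\mathcal F(\bar\mu^y)-2\eta n$, once $R=R(\eta)$ is large. Hence every $q$ with $J(q)\le\inf J+\eta n$ satisfies
$$\mathbb E\mathcal F(\bar\mu^y)\le\inf J+4\eta n,\qquad\text{and, if }\kappa<1,\quad\mathbb E\|m^y-m(q)\|^2\le C\eta n.\tag{B.4}$$

*(i)* Symmetrizing the marginals of a product measure $p$ does not increase ${\rm KL}(p_a\|\pi)$. It changes the other terms of (4.3) by $O(\|m\|^2)$. Thus $\mathcal F(p)\ge\mathcal F_*-C\|m(p)\|^2$. Theorem 3(b) and (B.4) now give $\mathbb E\|m^y\|^2\ge2c_1n$ for small $\eta$, with $c_1$ independent of $\eta$. In the Rényi case, (B.4) then yields $\|m(q)\|^2\ge c_1n/2$ for small $\eta$.

In the block case, use $\mathbb E\langle\sigma,m^y\rangle=\mathbb E\|m^y\|^2$. The event $\{\langle\sigma,m^y\rangle\ge c_1n\}$ has probability at least $c_1$. If $\sigma$ and $y$ were independent, its probability would be at most $\mathsf V(q)/c_1^2$, by Markov's inequality. Data processing gives
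$$R\ge c_1\log\big(c_1^2/\mathsf V(q)\big)-\log2,$$
which bounds $\mathsf V(q)$ below.

*(ii)* Here $\mathcal F_*=\mathcal F(\pi^{\otimes n})$, and the prior is regular. Theorem 3(b) and (B.4) give $|\inf J-\mathcal F_*|\le5\eta n$ and $\mathbb E\|m^y\|^2\le C\eta n$. In the block case, $n\mathsf V(q)\le\mathbb E\|m^y\|^2+\mathbb E\Delta(\mu^y)$. In the Rényi case, (B.4) gives $\|m(q)\|^2\le C\eta n$. Take $\eta$ small and $R$ large. ∎

### B.4 A test direction

Under $\mathbb P_0$, the top eigenvector of $A$, with a random sign and norm $\sqrt n$, is uniform on the sphere. In particular its inner product with $\mathbf 1$ is $o_P(n)$. Truncate its entries at a large constant. For each $\eta>0$, this gives w.h.p. a vector $u$ with
$$\|u\|_\infty\le C_\eta,\qquad n(1-\eta)\le\|Tu\|^2\le\|u\|^2\le n,\qquad\langle Tu,ATu\rangle\ge n(E_+-\eta).\tag{B.5}$$

## Appendix C. Proof of Theorem 1

Let $\mathsf i(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$ be the divergence from $\pi$ of the law on $\{\pm1\}$ with mean $x$. Formula (4.3) becomes
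$$\mathcal F(m)-\mathcal F_*=\sum_a\mathsf i(m_a)-\frac\lambda2\langle m,Am\rangle+\frac{\kappa\lambda^2}{4n}\sum_B\big(2|B|\,\|m_B\|^2-\|m_B\|^4\big).\tag{C.1}$$

### C.1 Instability in (a) and (b)

In both cases $\kappa|B|\le\theta n$, where $\theta=1-\alpha$ in (b). Take $m=\epsilon u$, with $u$ from (B.5). For small $\epsilon$ this defines a regular measure, and (C.1) is at most
$$\frac{n\epsilon^2}2\big(1-2\lambda+\theta\lambda^2+\eta\big)+O_\eta(n\epsilon^4).$$
For $\lambda>\lambda_\theta$, this is at most $-cn$ if $\eta$ and then $\epsilon$ are small. Apply Corollary 4.1(i).

### C.2 Stability in (a) and (b)

Let $\lambda<\lambda_\theta$. By Corollary 4.1(ii), it suffices to prove
$$\mathcal F(m)-\mathcal F_*\ge\tfrac12(1-2\lambda+\theta\lambda^2)\|m\|^2-o_P(n).\tag{C.2}$$

For equal blocks, $\theta\le1/2$, so $\theta\lambda^2<1/3$. Jensen's inequality gives $\sum_{a\in B}\mathsf i(m_a)\ge\|m_B\|^2/2+\|m_B\|^4/(12\theta n)$. This absorbs the negative quartic term in (C.1) and proves (C.2).

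For (b), write $Q=\|m\|^2/n$. We claim that
$$\Xi:=\sup_{m\in[-1,1]^n}\Big\{\tfrac12\langle m,Am\rangle-\sum_a\mathsf i(m_a)-\tfrac n4(2Q-Q^2)\Big\}=o_P(n).\tag{C.3}$$
Given the claim, (C.2) follows because (C.1) is at least
$$-\theta\lambda^2\,\Xi+(1-\theta\lambda^2)\sum_a\mathsf i(m_a)-\tfrac12(\lambda-\theta\lambda^2)\langle m,Am\rangle.$$

To prove (C.3), let $g\sim\mathsf N(0,I_n)$. The increment variances of $\sqrt Q\langle g,m\rangle$ exceed those of $\frac12\langle m,Am\rangle$ by
$$\tfrac1{2n}\big(\|m\|^2-\|m'\|^2\big)^2+\tfrac1n\big(\|m\|\|m'\|-\langle m,m'\rangle\big)^2\ge0.$$
By the Sudakov–Fernique inequality, replacing $\frac12\langle m,Am\rangle$ with $\sqrt Q\langle g,m\rangle$ can only increase $\mathbb E\,\Xi$.

Fix $g$ and $m$. Let $\mathsf w$ be the quadratic Wasserstein distance between the empirical law of $g$ and $\mathsf N(0,1)$. Couple a uniform index $a$ with $g_0\sim\mathsf N(0,1)$ so that $\mathbb E(g_a-g_0)^2=\mathsf w^2$. Given $(a,g_0)$, draw a sign $\varsigma$ with mean $m_a$. Then $\varrho=\mathbb E\varsigma g_0$ is within $\mathsf w$ of $\langle g,m\rangle/n$.

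The quantity $D=\frac2n\sum_a\mathsf i(m_a)$ obeys two bounds:
$$D\ge Q+\frac{Q^2}6+\frac{Q^3}{15},\qquad D\ge2I(\varsigma;a)\ge2I(\varsigma;g_0)\ge-\log(1-\varrho^2).$$
The first is Jensen's inequality. The last step of the second uses $\mathbb E(g_0-\varrho\varsigma)^2=1-\varrho^2$ and the maximal entropy of Gaussians. Together they imply
$$D\ge\varrho^2+Q^2/2.\tag{C.4}$$

Indeed, let $z(Q)=Q-Q^2/3+Q^3/15$. If $\varrho^2\le z$, use the first bound. Otherwise the second gives $D-\varrho^2\ge-\log(1-z)-z$. This expression vanishes at $Q=0$. Its derivative $zz'/(1-z)$ is at least $Q$ on $[0,1]$, because
$$zz'-Q(1-z)=Q^3\Big(\frac7{45}-\frac{2Q}{45}+\frac{Q^2}{75}\Big)\ge0.$$
This proves (C.4).

Combining (C.4) with $\sqrt Q\varrho\le(Q+\varrho^2)/2$ gives $\sqrt Q\varrho-D/2-(2Q-Q^2)/4\le0$. Hence $\mathbb E\,\Xi\le n\,\mathbb E\mathsf w=o(n)$. Since $\Xi\ge0$, (C.3) follows.

### C.3 Importance weighting

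Up to a constant, the objective is $\mathcal I(q)=-\mathbb E\log\frac1N\sum_jw(\sigma^j)$. In both regimes of part (c) we have $\lambda>2\sqrt\rho$. Set $\theta=2\sqrt\rho/\lambda<1$, and let $J$ and $\mathcal F_*$ refer to Rényi mean field with $\kappa=\theta$. Define
$$\mathcal I_*=\mathcal F_*-(\theta^{-1}-1)\rho n=n(\lambda/2-\sqrt\rho)^2.$$

*Lower bound.* The inequality $\sum_jw_j\le(\sum_jw_j^\theta)^{1/\theta}$ and Jensen's inequality give
$$\mathcal I(q)\ge J(q)-(\theta^{-1}-1)\log N.\tag{C.5}$$
We have ${\rm d}q/{\rm d}\pi^{\otimes n}\le e^{\|m(q)\|_1}$ and $\mathbb E_0e^{\theta\mathcal H(\sigma)}=e^{-\theta\mathcal F_*}$. By Markov's inequality, uniformly in $q$,
$$\mathcal I(q)\ge\mathcal I_*-(\theta^{-1}-1)\|m(q)\|_1-o_P(n).\tag{C.6}$$

*Upper bound.* Let $p$ have means in a fixed finite subset of $[-\frac12,\frac12]$, with $v=1-Q\ge\theta$. Apply Lemma B.3 with accuracy $\eta'$ and $t=2\sqrt{\rho-2\eta'}/v\le\lambda$. Using (B.2) and the fact that $\log({\rm d}p/{\rm d}\pi^{\otimes n})$ is affine, we obtain $\mu$ with ${\rm d}\mu/{\rm d}p\le e^{n(\rho-\eta')}$ and
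$$\mathbb E_\mu\log w\ge\frac\lambda2\langle m,Am\rangle-\sum_a\mathsf i(m_a)+n\lambda v\sqrt\rho-\frac{n\lambda^2}4-C\eta'n.$$

Since $|\log w|\le Cn$, the event $\{\log w\ge\mathbb E_\mu\log w-\eta'n\}$ has $\mu$-probability at least $\eta'/C$. Its $p$-probability is then at least $(\eta'/C)e^{-n(\rho-\eta')}$. So it contains one of the $N$ samples with probability $1-o(1)$. Keeping only the largest weight, and letting $\eta'\to0$, we get
$$\mathcal I(p)\le\mathcal I_*+\sum_a\mathsf i(m_a)-\frac\lambda2\langle m,Am\rangle+\lambda\sqrt\rho\,\|m\|^2+o_P(n).\tag{C.7}$$

*Conclusion.* Note that $1-2\lambda+\theta\lambda^2=1-2\lambda(1-\sqrt\rho)$. If this is negative, take $m=\epsilon u$, rounded to a grid of mesh $\epsilon^3$. Then (C.7) gives $\inf\mathcal I\le\mathcal I_*-cn$. By (C.6), nearly optimal $q$ have $\|m(q)\|_1\ge c'n$, which proves instability.

If it is positive, then $J$ is stable and $\inf J=\mathcal F_*+o_P(n)$. By (C.5), and by (C.7) at $m=0$, we have $J(q)-\inf J\le\mathcal I(q)-\inf\mathcal I+o_P(n)$. So $\mathcal I$ is stable too. ∎

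## Appendix D. Topic models: analytical results

### D.1 Proof of Lemma 3.2

By Lemma A.1, the left side of (3.1) increases on $[0,1/s_0]$ and the right side decreases. At $\tau=0$ the left side is smaller. At $\tau=1/s_0$ it is larger, since the right side is at most $x^2/\delta\le\lambda^2s^2<s/s_0$. This gives existence and uniqueness, and also continuity in $(\beta,\theta)$.

Increasing $\beta$ increases the right side at fixed $\tau$. So it increases $\tau$, hence $\tau s(\tau)$, and hence $x$. The inequality $L>1$ reads $\delta/x+1/(1-\theta x)<E_+$. Its left side is decreasing for $x<\sqrt\delta/(1+\sqrt\delta)$, and $x$ stays in this range when $\beta<\beta_{\rm spect}$. ∎

### D.2 The centered minimizer

Write $M=\|Tm\|^2/n$, $S=M+\sum_Bv_B$, $g=\gamma/(1+\gamma S)$ and $x_B=\kappa gv_B$. Then
$$2\delta\mathcal F(p)=2\delta\sum_a{\rm KL}(p_a\|\pi)-g\langle Tm,ATm\rangle+n\Psi,\qquad\Psi=\log(1+\gamma S)+\frac1\kappa\sum_B\log(1-x_B).$$
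With $U=\sum_Bgv_B/(1-x_B)$, we have
$$\partial_M\Psi=g(1+U),\qquad\partial_{v_B}\Psi=g(1+U)-\frac g{1-x_B},\qquad\frac g{1-x_B}\le\frac g{1-gS}=\gamma.\tag{D.1}$$
The second partial derivatives of $\Psi$ are bounded uniformly in the partition.

The map $\tau\mapsto s(\tau)$ is a bijection from $\mathbb R$ onto $(0,1)$. If the average second moment of $p$ on $B$ is $s(\tau)$, then
$$\sum_{a\in B}{\rm KL}(p_a\|\pi)=|B|\,{\rm KL}(\pi_\tau\|\pi)+\sum_{a\in B}{\rm KL}(p_a\|\pi_\tau).\tag{D.2}$$
As a function of $s$, ${\rm KL}(\pi_\tau\|\pi)$ has derivative $-\tau/2$. It diverges at both endpoints, since $\pi$ has no atoms. Hence $\mathcal F_*$ is attained at a measure with $p_a=\pi_{\tau_B}$ on each block, where
$$\delta\tau_B=\partial_{v_B}\Psi=g\Big(U-\frac{\kappa gv_B}{1-x_B}\Big).\tag{D.3}$$
This is nonnegative, so $s_B:=s(\tau_B)\le s_0$. By (D.1),
$$0\le\tau_B\le\lambda^2(S-\kappa v_B)\le\lambda^2s_0<1/s_0.\tag{D.4}$$

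### D.3 Proof of Theorem 2

Evaluate $S,g,U,x_B$ at a centered minimizer. With $u$ from (B.5), set $p_a=\pi_{\tau_B,\,\epsilon u_a/s_B}$ for $a\in B$. By (D.4), $s_B\ge s(1/s_0)$, and $p$ is regular for small $\epsilon$.

By symmetry of $\pi$, we have $m_a=\epsilon u_a+O_\eta(\epsilon^3)$ and ${\rm Var}(p_a)=s_B+O_\eta(\epsilon^2)$. Moreover
$${\rm KL}(p_a\|\pi)-{\rm KL}(\pi_{\tau_B}\|\pi)=\frac{m_a^2}{2s_B}-\frac{\tau_B}2\big(m_a^2+{\rm Var}(p_a)-s_B\big)+O_\eta(\epsilon^4).$$
By (D.3), the changes of variance cancel against the first-order change of $\Psi$. This leaves
$$2\delta(\mathcal F(p)-\mathcal F_*)=\epsilon^2\Big[\sum_B\delta\Big(\frac1{s_B}-\tau_B\Big)\|u_B\|^2+g(1+U)\|Tu\|^2-g\langle Tu,ATu\rangle\Big]+O_\eta(n\epsilon^4).$$

Let $B_1$ be a block with the smallest tilt, and use the subscript $1$ for it. By Lemma A.1, it maximizes both $s_B$ and $1/s_B-\tau_B$. By (B.5), (D.1) and (D.3), the bracket is at most $n(g\mathsf D+C\eta)$, where
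$$\mathsf D=\frac\delta{gs_1}+\frac1{1-x_1}-(1+\sqrt\delta)^2.$$
Since $g\ge\gamma/(1+\gamma)$, Corollary 4.1(i) applies once we show $\mathsf D\le-c$ uniformly in the partition.

*Part (a).* Let $\ell=\lambda s_1<1$ and $\theta_1=\kappa|B_1|/n\le\theta$. From $S\le s_1$ and (D.1),
$$\frac\delta{gs_1}\le\frac{\sqrt\delta}\ell+\delta,\qquad\frac1{1-x_1}\le1+\kappa\gamma v_1=1+\sqrt\delta\,\theta_1\ell.$$
Thus $\mathsf D\le\sqrt\delta\,(1/\ell+\theta_1\ell-2)$. Lemma A.1 and (D.4) also give $1/s_1\le1/s_0+\lambda^2(1-\theta_1)s_1$. Therefore
$$\frac1\ell+\theta_1\ell\le\min\Big\{\frac1\ell+\theta\ell,\ \frac1{\lambda s_0}+\ell\Big\}.$$

Hypothesis (3.2) says that $\lambda_\theta<2-1/(\lambda s_0)$. Fix $\ell_0$ strictly between these two numbers, so that $\ell_0<1$. If $\ell\le\ell_0$, the second entry of the minimum is at most $1/(\lambda s_0)+\ell_0<2$. If $\ell>\ell_0$, the first is at most $1/\ell_0+\theta\ell_0<2$. Hence $\mathsf D\le-c$.

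*Part (b).* For equal blocks, (D.1), (D.3) and Lemma A.1 give
$$|\tau_B-\tau_{B'}|\le\lambda^2|s_B-s_{B'}|\le(\lambda s_0)^2|\tau_B-\tau_{B'}|.$$
So all tilts equal one value $\tau$. This is trivially true in the Rényi case. With $x=gs(\tau)$, we get $x_B=\theta x$ and $U=x/(1-\theta x)$. Equation (D.3) becomes (3.1), and
$$\mathsf D=\frac\delta x\big(1-L(\beta,\theta)\big).$$
This is negative when $L>1$. For singleton blocks, use $\theta=1/n$ and the continuity of $L$. ∎

### D.4 Proof of Proposition 4.2

By the last argument, the centered minimizer $\pi_\tau^{\otimes n}$ is unique, and now $\mathsf D>0$. Let $\|m(p)\|^2\le\epsilon n$ and $\mathcal F(p)<\infty$. Let $p'$ be the product measure with marginals $\pi_{\tau'_B}$ that has the same average second moment as $p$ on each block. By (D.2), $\mathcal F(p)\ge\mathcal F(p')-C\|m\|^2$.

Fix a small $\eta>0$, and suppose first that some $|\tau'_B-\tau|>\eta$. The number of blocks is fixed, so uniqueness and compactness give $\mathcal F(p')\ge\mathcal F_*+c_\eta n$. The claim follows for small $\epsilon$.

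Otherwise, Lemma A.1 gives ${\rm KL}(p_a\|\pi_{\tau'_B})\ge m_a^2/(2s(\tau_B'))$. Passing from $p'$ to $p$ lowers each $v_B$ by $\|m_B\|^2/n$, and raises $M$ from $0$ to $\|Tm\|^2/n$. By (D.1)–(D.3), w.h.p.
$$2\delta\big(\mathcal F(p)-\mathcal F(p')\big)\ge\delta\Big(\frac1{s(\tau)}-\tau\Big)\|m\|^2+g(1+U-E_+)\|Tm\|^2-C(\eta+\epsilon)\|m\|^2.$$
The first coefficient is positive by Lemma A.1, and the first two coefficients sum to $g\mathsf D>0$. Since $\|Tm\|\le\|m\|$ and $\mathcal F(p')\ge\mathcal F_*$, the claim follows for small $\eta$ and $\epsilon$. ∎
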